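# The Critical Sobolev Norm for Event-Triggered Stabilization of Neuron Growth with Actuation at Soma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the $L_2$-norm can be weakened in the local stabilization of the nonlinear moving-boundary model of axon growth. The tubulin error in the axon and the growth cone is measured in $H^{-s}$. For $1\le s<3/2$, a single event-triggered controller has a minimum dwell-time and is locally exponentially stabilizing. For $s\ge3/2$, no soma input of any size provides Lyapunov stability. Under fixed bounds on the input and the length, the largest stabilizable ball has radius of exact order $\sqrt{3/2-s}$. The obstruction is a tubulin dipole of width $\varepsilon$ next to the growth cone, whose critical moment is asymptotic to $\pi Dl_{\rm c}/(2r_{\rm g}\ln(1/\varepsilon))$. Such dipoles make the concentration negative somewhere. For nonnegative initial concentrations, smallness in any negative Sobolev norm suffices for convergence.

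## I. Introduction

Axons grow by assembling tubulin, a protein that is produced in the soma and transported to the growth cone. Therapies that restart growth after injury [1] motivate the problem of steering an axon to a prescribed length. A guarantee for such a controller is most useful when it asks little of the initial tubulin profile.

Diehl et al. [2] model the process by a reaction-diffusion-advection PDE on a moving domain, coupled to two ODEs at the tip. Backstepping designs for this model give local stability in the $H^1$-norm [3], [4]. Demir, Koga and Krstic [5] introduce an event-triggered design and state local exponential stability in the $L_2$-norm. The periodic event-triggered design in [6] also works in $L_2$. Because these results are local, the norm decides which profiles they cover. An $L_2$ condition, for example, excludes tubulin grouped in narrow packets, even when the coarse averages are correct. We ask how weak the norm can be for any controller.

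Critical spaces for rough data are classical in semilinear parabolic theory [7]. The mechanism found here resembles the critical case of Fujita's blow-up phenomenon [8], in particular for the heat equation on a half-line with quadratic boundary flux [9], where logarithmic conditions on the data appear [10]. A diffusion whose drift is its own boundary value also occurs, in mass-conserving form, in [11]. In the axon model the concentration does not blow up, and the instability appears in the motion of the boundary. Our controller uses standard modal stabilization [12] and a relative triggering threshold of the kind used in [13].

The contributions of this paper are (i) local exponential stabilization with a minimum dwell-time in $H^{-s}$ for $1\le s<3/2$, (ii) the impossibility of Lyapunov stability for $s\ge3/2$ under any input, (iii) matching bounds on the stabilizable radius under input and length constraints, and (iv) the exact threshold for a family of dipole perturbations. As in [5], the stability definition places no sign condition on the concentration. Corollary 1 shows that the impossibility result needs this freedom. To our knowledge, no earlier result for this model goes below $L_2$.

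## II. Modeling of Axon Growth

This section presents the model, its steady state, and the norms of the reference error.

### A. Axon growth model by a moving boundary PDE

With $\mathcal L=D\partial_x^2-a\partial_x-g$, the plant of [5] is
$$c_t=\mathcal Lc,\qquad c_x(0,t)+c(0,t)=-q_{\rm s}(t),\qquad c(l(t),t)=c_{\rm c}(t),\tag{1}$$
$$l_{\rm c}\dot c_{\rm c}=(a-gl_{\rm c})c_{\rm c}-Dc_x(l,t)-(r_{\rm g}c_{\rm c}+\tilde r_{\rm g}l_{\rm c})(c_{\rm c}-c_\infty),\qquad \dot l=r_{\rm g}(c_{\rm c}-c_\infty).\tag{2}$$
Here $c$ and $c_{\rm c}$ are the concentrations in the axon and the cone, $l$ is the length, and $q_{\rm s}$ is the input. All constants are positive.

Initial profiles belong to $L_2$. Solutions are weak solutions with $l>0$, with $c_{\rm c}$ continuous, and with $c$ continuous in time into $L_2$ and square integrable into $H^1$. Since $l$ is $C^1$, the weak comparison principle applies to them.

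### B. Steady-state solution

For a desired length $l_{\rm s}>0$, let $c_{\rm eq}$ solve $\mathcal Lc_{\rm eq}=0$ on $\mathbb R$ with $c_{\rm eq}(l_{\rm s})=c_\infty$ and $Dc_{\rm eq}'(l_{\rm s})=(a-gl_{\rm c})c_\infty$. The steady input is $q_{\rm s}^*=-c_{\rm eq}'(0)-c_{\rm eq}(0)$.

### C. Reference error system

Set $u=c-c_{\rm eq}$, $z_1=c_{\rm c}-c_\infty$, $z_2=l-l_{\rm s}$, $X=(z_1,z_2)$ and $U=q_{\rm s}^*-q_{\rm s}$. The error in the distribution of free tubulin is the measure
$$E=u\,\mathbf 1_{(0,l)}+l_{\rm c}z_1\boldsymbol\delta_l,$$
where $\boldsymbol\delta_l$ is the unit mass at the tip. Define
$$Z=\|u\|_{L_2(0,l)}^2+|X|^2,\qquad Z_s=\|E\|_{H^{-s}(\mathbb R)}^2+z_2^2\quad(s\ge1).\tag{3}$$
The quantity used in [5] is $Z$. We have $Z_s\le CZ$, and $Z_s$ is nonincreasing in $s$. Throughout, $\delta=3/2-s$. Constants are independent of $s$ unless they carry the subscript $s$.

## III. Continuous-Time Control Design

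### A. Transformation to a fixed domain

Fix a smooth function $\chi$ on $[0,l_{\rm s}]$ that equals $0$ near $0$ and $1$ near $l_{\rm s}$. For $|z_2|<r_0$, with $r_0$ small, put $J=1+z_2\chi'$ and
$$v(\xi,t)=c(\xi+z_2\chi(\xi),t)-c_{\rm eq}(\xi).$$
Then (1), (2) become
$$v_t=\mathcal L_X(c_{\rm eq}+v),\qquad v_\xi(0)+v(0)=U,\qquad v(l_{\rm s})=z_1,$$
$$l_{\rm c}\dot z_1=-Dv_\xi(l_{\rm s})+l_{\rm c}\tilde a_1z_1-r_{\rm g}z_1^2,\qquad \dot z_2=r_{\rm g}z_1,$$
where $\tilde a_1=(a-r_{\rm g}c_\infty)/l_{\rm c}-g-\tilde r_{\rm g}$ and
$$\mathcal L_Xv=DJ^{-1}(J^{-1}v_\xi)_\xi+(r_{\rm g}z_1\chi-a)J^{-1}v_\xi-gv.$$

Let $\rho=e^{-a\xi/D}$. The state $y=(v,z_1,z_2)$ lies in $H_0=L_2(0,l_{\rm s})\times\mathbb R^2$, with norm
$$|y|^2=\int_0^{l_{\rm s}}\rho v^2\,d\xi+l_{\rm c}\rho(l_{\rm s})z_1^2+z_2^2.$$
Write $\widehat\phi=(\phi,\phi(l_{\rm s}),0)$. Define $\mathcal A_0y=(\mathcal Lv,-Dv'(l_{\rm s})/l_{\rm c},0)$ for $v\in H^2$ with $v'(0)+v(0)=0$ and $v(l_{\rm s})=z_1$. This operator is self-adjoint, is bounded above, and has compact resolvent.

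Choose $\lambda_0$ with $\Lambda=\lambda_0-\mathcal A_0\ge1$, and let $H_\nu$ be the Hilbert scale with norms $\|y\|_\nu=|\Lambda^{\nu/2}y|$. Then $H_1=\{y:v\in H^1,\ v(l_{\rm s})=z_1\}$. By interpolation, $\|v\|_{H^\nu}\le C\|y\|_\nu$ for $1\le\nu\le3$.

The plant now reads
$$\dot y=\mathcal Ay+\mathcal BU+F(y),\qquad \mathcal A=\mathcal A_0+\mathcal R.\tag{4}$$
The components of $\mathcal Ry$ are the part of $\mathcal L_Xc_{\rm eq}$ linear in $X$, then $\tilde a_1z_1$, then $r_{\rm g}z_1$. Thus $\mathcal R$ is bounded on $H_0$ and depends only on $X$. For $\psi\in H_2$ with first component $\phi$, integration by parts gives $\langle\mathcal B,\psi\rangle=-D\phi(0)$ and
$$\langle F(y),\psi\rangle=\langle F_0,\psi\rangle+z_1\int\rho v\,\mathcal P_1\phi+z_2\int\rho v\,\mathcal P_2\phi.\tag{5}$$
Here $|F_0|\le C|z_2||X|$ and $\mathcal P_1\phi=-r_{\rm g}\rho^{-1}(\chi J^{-1}\rho\phi)'$. The operator $\mathcal P_2$ has order two, and its coefficients are smooth in $(\xi,z_2)$ and vanish near both ends. The boundary term from the drift $r_{\rm g}z_1\chi$ has cancelled the term $-r_{\rm g}z_1^2$ of the cone equation.

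It follows that
$$\|F(y)\|_{-1}\le C\big(|z_1||y|+|z_2|\|y\|_1\big).\tag{6}$$
For small $r_0$, this gives the energy inequality
$$\tfrac{d}{dt}|y|^2+\|y\|_1^2\le C(1+z_1^2)|y|^2+CU^2.\tag{7}$$

Estimate (6) and its version for differences give local existence and uniqueness, by contraction in $C([0,T];H_0)\cap L_2(0,T;H_1)$ with $z_2=z_2(0)+r_{\rm g}\int z_1$. Any positive length may replace $l_{\rm s}$ in this argument. Hence a solution with bounded input continues as long as $Z$ is bounded and $l$ stays away from zero.

**Lemma 1.** *For $|z_2|<r_0$ and $1\le s<3/2$, the quantities $Z$ and $|y|^2$ are equivalent, and*
$$\|y\|_{-s}^2\le CZ_s,\qquad Z_s\le C_s\|y\|_{-s}^2,\qquad |z_2|\le C\|y\|_{-s}.$$

*Proof.* The first claim follows from $v(\xi)=u(\xi+z_2\chi)+O(|z_2|)$. The last holds because $(0,0,1)$ is an eigenvector of $\Lambda$.

For $\psi\in H_s$ with first component $\phi$, define $\tilde\phi(\xi+z_2\chi)=\rho\phi/J$. Since $J(l_{\rm s})=1$,
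$$\langle y,\psi\rangle=\langle E,\tilde\phi\rangle+O(|z_2||\psi|).$$
This proves $\|y\|^2_{-s}\le CZ_s$.

The converse follows if $\|\widehat\phi\|_s\le C_s\|\phi\|_{H^s}$. The map $(\phi'+\phi,\phi(0))\mapsto\widehat\phi$ is bounded from $L_2\times\mathbb R$ to $H_1$ and from $H^1_0\times\mathbb R$ to $H_2$. We conclude by interpolation, since $[L_2,H_0^1]_{s-1}=H^{s-1}$ for $0\le s-1<1/2$ [14, Ch. 1, Sec. 11]. ∎

### B. Control law

**Lemma 2.** *For every $\Gamma>0$ there is a feedback $\mathcal Ky=\langle y,\psi_*\rangle$ such that $\|e^{(\mathcal A+\mathcal B\mathcal K)t}\|\le Ce^{-\Gamma t}$ on $H_0$. Moreover, $\psi_*$ and $\mathcal A^*\psi_*$ lie in $H_2$, and the first component of $\psi_*$ is smooth.*

*Proof.* The range of $\mathcal R^*$ lies in $\{0\}\times\mathbb R^2$. So the first component $\phi$ of an eigenvector of $\mathcal A^*$ solves a homogeneous second-order ODE, with $\phi'(0)+\phi(0)=0$. If $\phi(0)=0$, the eigenvector has the form $(0,0,b)$. Pairing its eigenvalue equation with $(0,1,0)$ gives $r_{\rm g}b=0$, a contradiction. Thus every eigenvalue passes the Hautus test.

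The operator $\mathcal A$ generates an analytic semigroup and has compact resolvent. As in [12], we move its finitely many eigenvalues with real part at least $-\Gamma$ to the left of $-\Gamma$, by feedback from the corresponding modes. The closed loop is block triangular, so the other eigenvalues are unchanged. The vector $\psi_*$ is a finite combination of generalized eigenvectors of $\mathcal A^*$, which gives its regularity. ∎

## IV. Event-Triggered Boundary Control

**Definition 1.** Let $\sigma>0$, and let $T_0\in(0,1]$ be the constant of Lemma 4. Starting from $t_0=0$, the controller has two parts.

1. *The control action:* $U(t)=\mathcal Ky(t_j)$ on $[t_j,t_{j+1})$.
2. *The event-trigger:* with $d(t)=\mathcal Ky(t)-\mathcal Ky(t_j)$,
$$t_{j+1}=\min\Big\{t_j+T_0,\ \inf\{t>t_j:|d(t)|>\sigma|y(t_j)|\}\Big\}.$$

To estimate the solution between events, we add and subtract the cone contribution in (5):
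$$\langle F(y),\psi\rangle=\langle F_0,\psi\rangle+z_1\langle y,\widehat{\mathcal P_1\phi}\rangle+z_2\langle y,\widehat{\mathcal P_2\phi}\rangle+z_1^2\langle\mathcal D,\psi\rangle.\tag{8}$$
Here $\langle\mathcal D,\psi\rangle=r_{\rm g}l_{\rm c}(\rho\phi)'(l_{\rm s})$. The motion of the cone therefore acts as a dipole source of fixed sign. This term sets the critical exponent.

Let $e_k$, $k\ge1$, be orthonormal eigenvectors of $\Lambda$. By the min-max principle, the eigenvalues satisfy $\lambda_k\asymp k^2$. For large $k$ we have $e_k=\widehat{\phi_k}$, where $\phi_k$ is a bounded multiple of
$$e^{a\xi/(2D)}\Big(\cos\omega\xi-\big(1+\tfrac a{2D}\big)\tfrac{\sin\omega\xi}{\omega}\Big),\qquad \omega\asymp k.$$
Hence $|\phi_k'|\le Ck$. Together with $D\phi_k'(l_{\rm s})=l_{\rm c}(\lambda_k-\lambda_0)\phi_k(l_{\rm s})$, this gives
$$|z_1(e_k)|\le C/k,\qquad|\langle\mathcal D,e_k\rangle|\le Ck.\tag{9}$$

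For $1\le s<3/2$ and $T\le1$, put $p=2/(1-\delta)$ and
$$\mathcal N=\sup_{[0,T]}\|y\|_{-s}+\|y\|_{L_2(0,T;H_{1-s})}+\|z_1\|_{L_p(0,T)}.$$

**Lemma 3.** *If $y\in C([0,T];H_0)$ solves $\dot y+\Lambda y=h_1+h_2+h_3(t)\mathcal D$, then*
$$\mathcal N\le C\big(\|y(0)\|_{-s}+\|h_1\|_{L_1H_{-s}}\big)+C\delta^{-1/2}\big(\|h_2\|_{L_2H_{-s-1}}+\|h_3\|_{L_{p/2}}\big).$$

*Proof.* It suffices to treat finite eigenfunction sums and each datum separately. For $y(0)$, $h_1$ and $h_2$, the first two terms of $\mathcal N$ are bounded by the energy inequality in $H_{-s}$.

*Initial data and $h_1$.* Let $\alpha_j^2=\sum_{2^j\le k<2^{j+1}}k^{-2s}\langle y(0),e_k\rangle^2$. For $4^{-i-1}<t\le4^{-i}$, (9) and the Cauchy–Schwarz inequality give
$$|z_1(t)|\le C4^{i/p}\sum_j\alpha_j\,2^{(j-i)(1-\delta)}e^{-4^{j-i}/C}.$$
The kernel is summable in $j-i$, uniformly in $\delta$. Hence $\|z_1\|_{L_p}\le C\|\alpha\|_{\ell^p}\le C\|y(0)\|_{-s}$. Minkowski's inequality then covers $h_1$.

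*The source $h_2$.* Extend it by zero and take the Fourier transform in time, with frequency $\omega$. By (9) and the Cauchy–Schwarz inequality, the squared gain from $h_2\in H_{-s-1}$ to $z_1$ is at most
$$C\sum_k\frac{k^{2s}}{\omega^2+k^4}\le\frac C\delta(1+|\omega|)^{-\delta}.$$
Now use $H^{\delta/2}(\mathbb R)\subset L_p(\mathbb R)$. The embedding constant is uniform for $0\le\delta\le1/2$ by interpolation.

*The source $h_3$.* By (9), the kernel from $h_3$ to $z_1$ is bounded by $Ct^{-1/2}$. Its norm in $L_{2/(1+\delta)}(0,1)$ is at most $C\delta^{-1/2}$, so Young's inequality bounds $\|z_1\|_{L_p}$. The coordinates $y_k=\langle y,e_k\rangle$ satisfy
$$\|y_k\|_{L_\infty}+k\|y_k\|_{L_2}\le Ck^{1-2\delta}\|h_3\|_{L_{p/2}},$$
again by Young's inequality. Square, multiply by $k^{-2s}$, and use $\sum k^{-1-2\delta}\le C/\delta$. ∎

**Lemma 4.** *There are $T_0\in(0,1]$ and $c_0>0$ with the following property. Let $1\le s<3/2$, let $U$ be constant, and suppose $b:=\|y(0)\|_{-s}+|U|\le c_0\sqrt\delta$. Then the solution of (4) exists on $[0,T_0]$ and satisfies*
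$$\mathcal N\le Cb,\qquad|y(t)|\le Cb\,t^{-s/2}.$$

*Proof.* For $i=1,2$, the map $\psi\mapsto\widehat{\mathcal P_i\phi}$ is bounded from $H_2$ to $H_{2-i}$ and from $H_3$ to $H_{3-i}$. By interpolation it is bounded from $H_{s+1}$ to $H_{s+1-i}$, uniformly in $s$.

Apply Lemma 3 with $h_1=\lambda_0y+\mathcal Ry+\mathcal BU+F_0$, with $h_2$ equal to the two middle terms of (8), and with $h_3=z_1^2$. We have
$$\|h_1\|_{-s}\le C(\|y\|_{-s}+|z_1|+|U|),\qquad\|h_2\|_{-s-1}\le C(|z_1|\|y\|_{-s}+|z_2|\|y\|_{1-s}).$$
Therefore
$$\mathcal N\le Cb+C\sqrt T\,\mathcal N+C\delta^{-1/2}\mathcal N^2.$$
For small $T_0$ and $c_0$, continuity in $T$ gives $\mathcal N\le Cb$ and $|z_2|\le r_0/2$. In particular $\int z_1^2\le Cb^2$. By (7), $|y|$ stays bounded, so the solution reaches $T_0$.

Finally, interpolation and Young's inequality give
$$(1+s)t^s|y|^2\le t^{1+s}\|y\|_1^2+C\|y\|_{-s}^2.$$
Multiply (7) by $t^{1+s}$ and apply Gronwall's inequality to obtain $t^{1+s}|y|^2\le Cb^2t$. ∎

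## V. Main Results

This section establishes the dwell-time and the stability estimate, and then shows that the range of $s$ and the order of the radius are optimal.

### A. Avoidance of Zeno behavior

**Theorem 1.** *For each $\sigma>0$ there are $\tau,c_1>0$ such that, if $\|y(t_j)\|_{-s}\le c_1\sqrt\delta$ for some $1\le s<3/2$, then the solution exists on $[t_j,t_{j+1}]$ and $t_{j+1}-t_j\ge\tau$.*

*Proof.* Let $b=\|y(t_j)\|_{-s}\le|y(t_j)|$. Then $|U|\le Cb$, so Lemma 4 applies for small $c_1$. By Lemma 2 and (8),
$$|\dot d|\le C\big(\|y\|_{-s}+|U|+|X|\|y\|_{-s}+|X|^2\big).$$
Integration gives $|d(t)|\le C(t-t_j+b)|y(t_j)|$. Take $c_1\le\sigma/(2C)$ and $\tau=\min\{T_0,\sigma/(2C)\}$. ∎

### B. Stability analysis

**Theorem 2.** *For every $\Gamma>0$ there are $\sigma,\tau,M_0,C>0$ such that the controller of Definition 1 has the following property for all $1\le s<3/2$. If*
$$Z_s(0)\le M_0\,(3/2-s),$$
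*then the solution is global, events are at least $\tau$ apart, and for $t>0$,*
$$Z_s(t)\le C_sZ_s(0)e^{-\Gamma t},\qquad z_2(t)^2+U(t)^2+\min\{1,t^s\}Z(t)\le CZ_s(0)e^{-\Gamma t}.$$
*No bound on $Z(0)$ is required.*

*Proof.* For fixed $\sigma$ and small $M_0$, Lemmas 1 and 4 and Theorem 1 give the estimates on $[0,t_1]$. They also give $|y(t_1)|\le C\tau^{-3/4}Z_s(0)^{1/2}$.

For $t\ge t_1$, write
$$\dot y=(\mathcal A+\mathcal B\mathcal K)y+F-\mathcal Bd,\qquad Y(t)=\sup_{t_1\le t'\le t}e^{\Gamma(t'-t_1)/2}|y(t')|.$$
While $Y$ is small, Theorem 1 with $s=1$ gives existence and the dwell-time. On $I_i=[t_1+i,t_1+i+1]\cap[t_1,t]$, Definition 1 gives $|U|\le CYe^{-\Gamma i/2}$ and $|d|\le C\sigma Ye^{-\Gamma i/2}$. By (6) and (7),
$$\|F-\mathcal Bd\|_{L_2(I_i;H_{-1})}\le C(\sigma+Y)Ye^{-\Gamma i/2}.$$
Lemma 2 and the linear energy estimate on each $I_i$ then give
$$Y\le C|y(t_1)|+C(\sigma+Y)Y,$$
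with $C$ independent of $\sigma$. Choose first $\sigma$ and then $M_0$ small. By continuity, $Y\le2C|y(t_1)|$ for all $t$. Lemma 1 completes the proof. ∎

By Lemma 4, any controller that is locally stabilizing in $L_2$ attracts a ball of the same order in $Z_s$, provided it is switched on after holding $U=0$ for time $T_0$.

**Corollary 1.** *For every $s\ge1$, the same controller drives $Z$ to zero exponentially whenever $c(\cdot,0)\ge0$, $c_{\rm c}(0)\ge0$ and $Z_s(0)$ is sufficiently small.*

*Proof.* The negative part of $E$ has bounded mass, and $|\langle E,1\rangle|\le C_sZ_s^{1/2}$. So $E$ has bounded total variation and is bounded in $H^{-3/4}$. Interpolation gives $Z_1\le C_sZ_s^{1/(4s-3)}$, and Theorem 2 applies. ∎

### C. The critical dipole

Fix $f\in C_c^\infty(0,1)$ with $f\ge0$ and $\int f=1$, and fix $\gamma>0$. Put $L=\ln(1/\varepsilon)$ and $T_\varepsilon=L^{-3}$. Consider the initial state
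$$X(0)=0,\qquad u(x,0)=\frac{\gamma}{L\varepsilon^2}\,f'\Big(\frac{l_{\rm s}-x}\varepsilon\Big).\tag{10}$$
This perturbation has zero mass and first moment $\gamma/L$. Let
$$\gamma_*=\frac{\pi Dl_{\rm c}}{2r_{\rm g}}.$$

**Theorem 3.** *Consider (1), (2) with the initial state (10).*

*(i) Let $\gamma>\gamma_*$, $\bar l>l_{\rm s}$ and $N\ge1$. For small $\varepsilon$, no solution on $[0,T_\varepsilon]$ satisfies $l\le\bar l$ together with either of the conditions*
$$\sup|U|\le\varepsilon^{-N},\qquad\text{or}\qquad\sup Z_N\le\varepsilon^{-N}.\tag{11}$$
*Under the first condition, the length reaches $\bar l$ before time $T_\varepsilon$.*

*(ii) Let $\gamma<\gamma_*$ and $U=0$. For small $\varepsilon$ the solution exists on $[0,T_\varepsilon]$. Both $\sup_{[0,T_\varepsilon]}|z_2|$ and $Z_1(T_\varepsilon)$ tend to zero with $\varepsilon$. Hence, for small $\varepsilon$, the controller of Theorem 2 started at $T_\varepsilon$ brings the axon to the target.*

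We first reduce the problem to a half-line. Let $r$ be the distance from the tip, and put
$$\theta=Dt,\qquad B(\theta)=\frac{\dot l-a-2D/l_{\rm c}}{D},\qquad Q=\frac{\pi\gamma}{2\gamma_*L}.$$
Given a solution of the plant, let $W\ge0$ be the bounded solution of the linear problem
$$W_\theta=W_{rr}-BW_r\quad(r>0),\qquad W_r(0,\theta)=0,\qquad W(r,0)=\frac Q\varepsilon e^{-r/l_{\rm c}}f(r/\varepsilon).\tag{12}$$

**Lemma 5.** *Suppose that $l_{\rm s}/2\le l\le\bar l$ and one of the conditions (11) hold on $[0,T]$, where $T\le T_\varepsilon$. Let $g_0=D/l_{\rm c}^2+a/l_{\rm c}-g$. Then*
$$B=e^{-z_2/l_{\rm c}+g_0t}\,W(0,\theta)+O(1)\tag{13}$$
*on this interval, uniformly for small $\varepsilon$. Under the first condition, also $|c|+|c_{\rm c}|\le C\varepsilon^{-N-2}$.*

*Proof.* Let $\dot\mu+g\mu=(\tilde r_{\rm g}l_{\rm c}/r_{\rm g})\dot l$ with $\mu(0)=0$. Integration by parts gives $|\mu|\le C\sup|z_2|$. Define the cumulative amount of tubulin
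$$\Phi(x,t)=\int_x^{l(t)}c\,dx'+l_{\rm c}c_{\rm c}+\mu.$$
By (1) and (2),
$$\Phi_t=\mathcal L\Phi,\qquad(\Phi+l_{\rm c}\Phi_x)(l,t)=\mu,\qquad(\Phi_t+g\Phi)(0,t)=(a+D)c(0,t)+Dq_{\rm s}.\tag{14}$$
Its steady counterpart $\Phi_{\rm eq}=\int_x^{l_{\rm s}}c_{\rm eq}+l_{\rm c}c_\infty$ satisfies $\mathcal L\Phi_{\rm eq}=0$.

We claim that $|\Phi(l_{\rm s}/4,t)|\le C\varepsilon^{-N-2}$. Under the first condition in (11), the maximum principle for (14) gives
$$\sup_x|\Phi(x,t)|+|c_{\rm c}(t)|\le C\varepsilon^{-N}+C\int_0^t|c(0,t')|\,dt'.$$
Comparison of $\pm c$ with multiples of $e^{Ct}(1+2e^{-2x})$ gives
$$\sup_x|c(x,t)|\le C\varepsilon^{-N-2}+C\sup_{[0,t]}|c_{\rm c}|.$$
Gronwall's inequality proves the claim and the bound on the concentrations.

Under the second condition, $\Phi-\Phi_{\rm eq}$ is bounded by $C\varepsilon^{-N}$ in $H^{-N}(0,l_{\rm s}/2)$, and it vanishes on that interval at $t=0$. Multiply it by a cutoff equal to one near $l_{\rm s}/4$ and apply Duhamel's formula on $\mathbb R$. The source is supported away from $l_{\rm s}/4$, where the heat kernel and all its derivatives are bounded. This proves the claim again.

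Next, define
$$\Psi=\frac{Dl_{\rm c}}{r_{\rm g}}\,e^{(l_{\rm s}-x)/l_{\rm c}+g_0t}\,W(l(t)-x,Dt).$$
By (12), $\Psi_t=\mathcal L\Psi$, and $\Psi+l_{\rm c}\Psi_x=0$ at the tip. The difference $\Delta=\Phi-\Phi_{\rm eq}-\Psi$ therefore satisfies
$$\Delta_t=\mathcal L\Delta,\qquad\Delta(\cdot,0)=0,\qquad|(\Delta+l_{\rm c}\Delta_x)(l,t)|\le C\sup|z_2|.\tag{15}$$
With $\lambda=L^{3/2}$, compare $\pm\Delta$ on $l_{\rm s}/4<x<l(t)$ with
$$C+\varepsilon^{-N-3}e^{-\lambda(x-l_{\rm s}/4)+(D\lambda^2+a\lambda)t}.$$
Since $\lambda^2t\le1$, the second term and its $x$-derivative are $o(1)$ at the tip. Hence $\Delta(l,t)=O(1)$. This gives $\dot l=(r_{\rm g}/l_{\rm c})\Psi(l,t)+O(1)$, which is (13). ∎

Our barriers for (12) are corrected Gaussians. Define $P$ by $P(0)=0$ and
$$P'(\zeta)=1-\frac1{\sqrt\pi}\int_0^\infty e^{-w^2/4-\zeta w/2}\,dw.$$
Then, for $\zeta\ge0$,
$$0\le P'\le\min\{1,\zeta\},\qquad P''-\tfrac\zeta2P'=\tfrac1{\sqrt\pi}-\tfrac\zeta2.\tag{16}$$

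**Lemma 6.** *For each $\kappa\in(0,2)\setminus\{1\}$ there is $A_\kappa>0$ with the following property. Let $A(\theta)>0$ solve $\theta A'=\kappa A\bar A/\sqrt\pi$, where $\bar A=\min\{A,A_\kappa\}$. Put*
$$S(r,\theta)=\frac A{\sqrt\theta}\,e^{G},\qquad G=-\frac{\zeta^2}4+\kappa\bar AP(\zeta),\qquad\zeta=\frac r{\sqrt\theta}.$$
*Then $S_r(0,\theta)=0$ and $G\le-\zeta^2/8$. If $\kappa<1$, then $S$ is a subsolution of the PDE in (12) whenever $B\ge S(0,\theta)$. If $\kappa>1$, it is a supersolution whenever $A\le A_\kappa$ and $B\le S(0,\theta)$.*

*Proof.* For $\kappa A_\kappa\le1/4$ we have $G_\zeta\le-\zeta/4$. Differentiation and (16) give
$$\frac\theta S(S_\theta-S_{rr}+BS_r)=\frac{\kappa\bar A\zeta}2+\kappa\theta\bar A'P-\kappa^2\bar A^2P'^2+\sqrt\theta\,BG_\zeta.$$
Since $0\le\theta\bar A'\le2\bar A^2$, the right side equals
$$\frac{(\kappa-1)\bar A\zeta}2+O(\bar A^2\zeta)+(\sqrt\theta\,B-\bar A)G_\zeta,$$
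uniformly in $\zeta\ge0$. For small $A_\kappa$, this has the required sign in each case. ∎

*Proof of Theorem 3.* In case (i), suppose that such a solution exists. In case (ii), take $\bar l=2l_{\rm s}$ and $N=1$. We work on the largest initial subinterval of $[0,T_\varepsilon]$ on which $l_{\rm s}/2\le l\le\bar l$. By (13), $\dot l\ge-C$ there, so the level $l_{\rm s}/2$ is not reached. Under the first condition in (11), Lemma 5 also shows that the solution continues as long as $l\le\bar l$.

*Step 1: the initial layer.* Since $W\le CQ/\varepsilon$, (13) gives $b:=\varepsilon\sup|B|\to0$. Rescale $r$ by $\varepsilon$, $\theta$ by $\varepsilon^2$, and $W$ by $Q/\varepsilon$. The rescaled drift is bounded by $b$, and the rescaled initial value is $W_0=(1+o(1))f$.

Let $V$ solve the Neumann heat equation with initial value $W_0^{1/\alpha}$. Completing the square in $V_r/V$ shows that
$$\exp\Big(-\frac{\alpha b^2\theta}{4(\alpha-1)}\Big)V^\alpha\tag{17}$$
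is a subsolution for $\alpha>1$ and a supersolution for $0<\alpha<1$. This is the PDE form of the usual Girsanov–Hölder bound. At rescaled time $n$,
$$V=\frac{e^{-r^2/(4n)}}{\sqrt{\pi n}}\int_0^1W_0(w)^{1/\alpha}\,e^{-w^2/(4n)}\cosh\frac{rw}{2n}\,dw.$$
The factor multiplying $W_0^{1/\alpha}$ lies between $e^{-1/(4n)}$ and $e^{r^2/(8n^2)}$.

Fix $\eta\in(0,1/4)$. Choose $n$ large, then two values of $\alpha$ close to $1$, then $\varepsilon$ small. In the original variables, at $\theta_0=n\varepsilon^2$, we obtain
$$\frac{(1-\eta)Q}{\sqrt{\pi\theta_0}}e^{-(1+\eta)r^2/(4\theta_0)}\le W\le\frac{(1+\eta)Q}{\sqrt{\pi\theta_0}}e^{-(1-\eta)r^2/(4\theta_0)}.\tag{18}$$
Up to this time, $z_2=o(1)$.

*Step 2: slow amplification.* Let $S_\pm$ be the barriers with $\kappa=1\pm\eta$. Shift their time variables so that at $\theta_0$ they equal $\theta_0/(1-\eta)$ for $S_+$ and $\theta_0/(1+2\eta)$ for $S_-$. By (18) and $0\le P\le\zeta^2/2$, we can choose initial amplitudes $A_\pm=(1+O(\eta))Q/\sqrt\pi$ such that
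$$(1+\eta)S_-\le W\le(1-\eta)S_+\tag{19}$$
at $\theta_0$.

Write $\theta=\varepsilon^{2-\beta}$ and $\beta_*=2\gamma_*/\gamma$. The amplitude equation gives
$$\Big|\frac{\sqrt\pi}{LA_\pm}-(\beta_*-\beta)\Big|\le C_0\eta\qquad\text{for }\theta\ge\theta_0,\ \ \beta\le\min\{2,\beta_*-2C_0\eta\}.\tag{20}$$
Here $\varepsilon$ is small and $C_0$ is independent of $\eta$. In this range $A_\pm=O(1/(\eta L))$, so the cutoffs $A_\kappa$ are inactive.

We claim that (19) persists in the range (20), for $t\le T_\varepsilon$. By Lemma 6 it persists as long as $S_-\le B\le S_+$ at $r=0$. During that time, integration of $B$ gives $z_2=o(1)$. Also $W(0,\theta)\ge L^{1/2}/C$, because $\theta\le DL^{-3}$. Thus (13) gives $B=(1+o(1))W(0,\theta)$. By (19), both inequalities for $B$ are then strict, and continuity proves the claim.

*Step 3: proof of (i).* Here $\beta_*<2$. At $\beta=\beta_*-2C_0\eta$, (20) gives $A_-\ge\sqrt\pi/(3C_0\eta L)$. From this time on we use only the consequence of (13) that
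$$B\ge c_2W(0,\theta)-C,\qquad c_2=\tfrac12e^{-\bar l/l_{\rm c}}.$$
Start a new barrier $S$ with $\kappa=1/2$, the time variable of $S_-$, and amplitude $A=c_2A_-/3$. Initially $W\ge3S/c_2$. This inequality implies $B\ge2S(0,\theta)$, since $S(0,\theta)\ge L^{1/2}/C$. By Lemma 6 and continuity, both inequalities hold up to $T_\varepsilon$.

The amplitude reaches $A_{1/2}$ after $\beta$ has increased by at most $18C_0\eta/c_2+o(1)$. Choose $\eta$ so small that $\beta_*+18C_0\eta/c_2<2$. Then $A=A_{1/2}$ at some $\theta\le\varepsilon^{\alpha_0}$, with $\alpha_0>0$ fixed. Afterwards $A$ grows as a fixed positive power of $\theta$. Hence there is $\alpha_1>0$ such that $B\ge\varepsilon^{-\alpha_1}$ on $[T_\varepsilon/2,T_\varepsilon]$ for small $\varepsilon$.

Since $\dot l\ge-C$ throughout, $l(T_\varepsilon)\to\infty$, which contradicts $l\le\bar l$. With the continuation property noted at the start, this proves (i).

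*Step 4: proof of (ii).* Here $\beta_*>2$. For small $\eta$, Step 2 covers the whole interval. So the solution exists up to $T_\varepsilon$, $\sup|z_2|=o(1)$, and
$$\|W(\cdot,DT_\varepsilon)\|_{L_2}^2\le CL^{-2}T_\varepsilon^{-1/2}=CL^{-1/2}.$$

With $\lambda=L^{3/2}$, compare $\pm u$ on $(0,l_{\rm s}/2)$ with
$$C\varepsilon^{-3}e^{-\lambda l_{\rm s}/2}(e^{\lambda x}+2e^{-\lambda x})e^{(D\lambda^2+a\lambda)t}.$$
This gives $u(0,t)=o(1)$. By (14), $(\Phi-\Phi_{\rm eq})(0,t)=o(1)$. By (17) and (19), also $\Psi(0,t)=o(1)$. The maximum principle for (15) now gives $\sup|\Delta|=o(1)$.

At time $T_\varepsilon$, the function
$$m(x)=\int_x^lu\,dx'+l_{\rm c}z_1=\Phi-\Phi_{\rm eq}+O(\sup|z_2|)$$
therefore satisfies $|m(0)|+\|m\|_{L_2}=o(1)$. Since $\langle E,\phi\rangle=m(0)\phi(0)+\int_0^lm\phi'$, we obtain $Z_1(T_\varepsilon)\to0$. ∎

### D. Optimality of the norm and the radius

Fix $\bar l>l_{\rm s}$ and $\bar U>0$. Call an initial state *stabilizable* if some input with $|U|\le\bar U$ produces a global solution with $0<l\le\bar l$ and $Z(t)\to0$. Let $M(s)$ be the supremum of all $M\ge0$ such that every state with $Z_s(0)<M$ is stabilizable.

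**Theorem 4.**

*(i) Let $s\ge3/2$ and $R,T>0$. There are smooth initial states, with $X(0)=0$ and $Z_s(0)$ arbitrarily small, from which no input produces a solution with $Z_s\le R$ on $[0,T]$. Thus no control law makes the target Lyapunov stable in $Z_s$.*

*(ii) We have $M(s)=0$ for $s\ge3/2$, and*
$$C^{-1}(3/2-s)\le M(s)\le C\,(3/2-s)\qquad(1\le s<3/2).$$

*Proof.* Take (10) with $\gamma=2\gamma_*$, and let $\mathcal F$ denote the Fourier transform. For $0\le\delta\le1/2$,
$$Z_s(0)\le\frac C{L^2}\int_{\mathbb R}(1+|\omega|)^{2\delta-1}|\mathcal Ff(\varepsilon\omega)|^2\,d\omega\le\frac{Ce^{2\delta L}}L.\tag{21}$$
In particular, $Z_s(0)\le C/L\to0$ for all $s\ge3/2$. Part (i) follows from Theorem 3(i) with the second condition in (11), $N=s$, and length bound $l_{\rm s}+\sqrt R$.

By the first condition in (11), the state (10) is not stabilizable once $L\ge L_0$, for some $L_0$ independent of $s$. This gives $M(s)=0$ for $s\ge3/2$. For $s<3/2$, take $L=\max\{L_0,1/\delta\}$ in (21) to obtain $M(s)\le C\delta$. The lower bound follows from Theorem 2, after reducing $M_0$ to meet the bounds $\bar l$ and $\bar U$. ∎

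## VI. Numerical Example

The constants in [5] are $D=10^{-11}\,{\rm m^2/s}$, $l_{\rm c}=4\,\mu{\rm m}$, $r_{\rm g}=1.783\times10^{-5}\,{\rm m^4/(mol\,s)}$, $c_\infty=0.0119\,{\rm mol/m^3}$ and $l_{\rm s}=12\,\mu{\rm m}$. They give
$$\gamma_*\approx3.5\times10^{-12}\,{\rm mol/m}\approx2.1\,c_\infty l_{\rm s}^2.$$
This value is an evaluation of the asymptotic threshold in Theorem 3, and no simulation was performed. The threshold does not depend on the transport velocity, the degradation rate, the target length, or the shape $f$.

## VII. Conclusion

Among the norms $Z_s$ with $s\ge1$, the axon growth model can be locally stabilized from the soma exactly when $s<3/2$. One event-triggered controller covers this whole range, and it attains the optimal order of the stabilizable radius under input and length bounds. At the endpoint, the motion of the growth cone amplifies a small dipole before an admissible soma input can counter it. This obstruction does not occur for nonnegative initial concentrations near the target. The exact constant in the asymptotics of $M(s)$ remains open.
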